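\documentclass[conference,a4paper]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\perm}{perm}
\DeclareMathOperator{\Bin}{Bin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Rates and Erasure Thresholds of Regular SUDOKU Codes over Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Long regular SUDOKU codes with random interleavers are considered, in which each constraint requires $d_c$ symbols from an alphabet of size $q$ to differ. For $d_c=q$, their rate follows from recent work. For all sufficiently large $q$, all $d_c<q$ and all variable degrees, the rate is shown to equal the Bethe estimate $R$ when $R\geq 2/(q\ln q)$, while the code is empty when $R<0$. The proof rests on a new entropy inequality for random partial permutations. As a consequence, for all but finitely many choices of a fixed degree and edge size, the chromatic index of a random regular uniform hypergraph is with high probability one of two explicit consecutive integers. Wherever the rate formula is established, no decoder succeeds above erasure probability $e^{-R/(1-R)}$, which is strictly below the Shannon limit. As $d_c=q$ grows at a fixed rate, the maximum likelihood threshold converges to this bound, and the belief propagation threshold converges to $1/e$ times it.
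\end{abstract}

\section{Introduction}

A SUDOKU code is obtained from a low-density parity-check code by replacing each parity check with the requirement that its variables be all different. Atkins and Sayir \cite{as} introduced long codes of this kind, with alphabet size $q$, variable degree $d_v$, constraint degree $d_c\leq q$ and a random interleaver. Their questions, and what the present paper adds, are as follows:
\begin{itemize}
\item what is the rate? (found here for large $q$ and all $d_c<q$, outside a window of width $2/(q\ln q)$ next to rate zero)
\item how many erasures can be corrected? (bounded here, and found exactly in the limit $d_c=q\to\infty$ at fixed rate)
\item how well does belief propagation (BP) perform? (found here in the same limit)
\item how can long codes be encoded efficiently? (still open).
\end{itemize}

The rate conjectured in \cite{as} was withdrawn by Sayir and Sarwar \cite{ss}, who reported a Bethe estimate due to Vontobel for $d_c=q$. For general $d_c$ this estimate reads
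\begin{equation}
R=\frac{d_v}{d_c}\log_q\frac{q!}{(q-d_c)!}-(d_v-1).
\label{eq:R}
\end{equation}
The two ends of the range of $d_c$ have been studied in combinatorics. For $d_c=q$, codewords are 1-factorisations of a random regular hypergraph. Frieze and P\'erez-Gim\'enez \cite{fpg} recently proved a contiguity theorem for these, using the permanent inequality of Bristiel and Caputo \cite{bc}. It implies that (\ref{eq:R}) is the rate when $d_v\geq3$ and $R>0$. For $d_c=2$, codewords are colourings of a random regular graph. The chromatic number was located to within two values in \cite{kpw}, building on Achlioptas and Naor \cite{an}, and more precisely for large degrees in \cite{ceh}. For $d_c=3$, see \cite{bs} on the binomial model.

Our main result covers the whole range between these ends, uniformly in $d_c$. The permanent inequality is sharp only when a constraint uses every symbol, and the inequality of \cite{an} concerns two variables only, so a new inequality is needed.

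On the decoding side, density evolution was limited to $q\leq8$ in \cite{as,ss}, whereas $d_v=3$ and $d_c=q$ give a positive rate only for $q\geq12$. The closest threshold results are those of Villani and Yang \cite{vy}, who treat optimal recovery and peeling for one perfect matching planted among independent random hyperedges.

Section~\ref{sec:code} describes the codes and decoders. Section~\ref{sec:rate} determines the rate, and Section~\ref{sec:erasure} uses it to obtain thresholds. Open problems are collected at the end.

\section{Code and Decoder}
\label{sec:code}

We abbreviate $d=d_v\geq2$ and $k=d_c\geq2$. There are $n$ variables, $m=nd/k$ constraints, and $N=nd$ sockets on each side. The interleaver is a uniformly random bijection between the sockets, conditioned on having no double edge. This event has probability bounded away from zero. We therefore compute moments without the conditioning, and statements that hold with probability tending to one (w.h.p.) carry over. The code $\mathcal C$ consists of all valid assignments of symbols from $[q]=\{1,\ldots,q\}$. The limit $n\to\infty$ is always taken first, with $d,k,q$ fixed.

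Entropies are in nats, and $D(\mu)$ is the relative entropy of $\mu$ with respect to the uniform law on the same set. Put
\[
\Lambda_j=\ln\frac{q}{q-j},\qquad \Delta_i=\sum_{0\leq j<i}\Lambda_j,\qquad \Delta=\Delta_k,
\]
so that $i$ independent uniform symbols are distinct with probability $e^{-\Delta_i}$. Then
\[
\Phi:=R\ln q=\ln q-d\Delta/k .
\]
From $\Lambda_j\geq j/q$ and a comparison with an integral,
\begin{equation}
\frac{k^2}{4q}\leq\frac{k(k-1)}{2q}\leq\Delta\leq\frac{k^2}{q}.
\label{eq:Delta}
\end{equation}

\begin{lemma}
\label{lem:first}
Fix a set $V$ of variables and condition on the set of constraint sockets joined to $V$, with $k_c$ of them in constraint $c$. The expected number of assignments to $V$ that repeat no symbol within a constraint is at most
\[
(N+1)^q\,q^{|V|}\exp\Big(-\sum_c\Delta_{k_c}\Big).
\]
\end{lemma}
\begin{IEEEproof}
Fix an assignment with symbol frequencies $\rho$. The symbols arriving at these sockets are distributed as independent draws from $\rho$, conditioned on having frequencies exactly $\rho$. That event has probability at least $(N+1)^{-q}$. By Maclaurin's inequality, $i$ draws from $\rho$ are distinct with probability at most $e^{-\Delta_i}$.
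\end{IEEEproof}

For $k=q$ we take $n$ divisible by $q$ and use two known results. Put $c_q=\ln(q!)/(q\ln q)$. By \cite[Cor.~1.14]{bc}, $\perm(A)\leq1$ for a non-negative $q\times q$ matrix whose rows have unit $\ell_{1/c_q}$ norm. For a random permutation $\sigma$ of $[q]$, take $A_{ab}=\Pr(\sigma(a)=b)^{c_q}$. Gibbs' inequality then gives
\begin{equation}
H(\sigma)\leq c_q\sum_a H(\sigma(a)).
\label{eq:bc}
\end{equation}

The second result concerns the \emph{planted model}. Take a random word in which every symbol occurs $n/q$ times. Independently for each symbol, join the $m$ sockets of the variables carrying it to the $m$ constraints by a uniform bijection. Regard constraints as vertices and variables as hyperedges. The outcome is a union of $q$ independent uniform perfect matchings. By \cite{fpg}, for $d\geq3$ and $R>0$ this union is mutually contiguous to the uniform simple $q$-regular $d$-uniform hypergraph, which is our ensemble up to an event of vanishing probability.

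Given the graph, the planted word is a uniform codeword. Hence whatever holds w.h.p.\ in the planted model holds w.h.p.\ for our ensemble with a uniform codeword. The planted graph has density $|\mathcal C|/\E|\mathcal C|$, so the event $|\mathcal C|\geq\E|\mathcal C|/n$ is of this kind. Since $\E|\mathcal C|=e^{n\Phi+O(1)}$ by Stirling's formula, the rate is $R$.

A uniform codeword is sent over a channel that erases each symbol independently with probability $\delta$. Let $\theta_{ml}$ be the supremum of those $\delta$ for which the block error probability of maximum likelihood (ML) decoding tends to zero. Let $\theta_{bp}$ be the supremum of those $\delta$ for which the symbol error probability of BP tends to zero as first $n$ and then the number of iterations grow. Define $\theta_{de}$ likewise for the subset decoder of \cite{as}, counting an undetermined symbol as an error.

The subset decoder passes the supports of the BP messages, so $\theta_{de}\leq\theta_{bp}$. The two decoders are identified in \cite{as}, but they differ. For $k=q=3$, inputs uniform on $\{1,2\}$ and on $\{1,2,3\}$ give the non-uniform output $(1/4,1/4,1/2)$. We treat both.

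\section{The Rate of SUDOKU Codes}
\label{sec:rate}

\begin{theorem}
\label{thm:rate}
There is an absolute constant $q_0$ with the following property. Let $d_v\geq2$ and $2\leq d_c\leq q$. If $R<0$, then $\mathcal C$ is w.h.p.\ empty. If $d_c<q$, then $n^{-1}\log_q|\mathcal C|\to R$ in probability under either of the conditions
\begin{itemize}
\item[(a)] $q\geq q_0$ and $R\geq 2/(q\ln q)$,
\item[(b)] $\displaystyle\frac{d_v}{d_c}\sum_{j<d_c}\frac{j}{q-j}\leq\ln(q-1)$.
\end{itemize}
\end{theorem}

Condition (a) says that $\Phi\geq2/q$. A window of this order is already present for $d_c=2$, where by \cite{ceh} the code is w.h.p.\ empty if $\Phi<(1/2-o(1))/q$. Condition (b) is explicit and applies to small alphabets.

Lemma~\ref{lem:first} gives $\E|\mathcal C|\leq(N+1)^qe^{n\Phi}$. This proves the first assertion and the upper bound on the rate. For the lower bound we must control how two codewords can be correlated within one constraint.

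\subsection{Constraint Node Inequality}

\begin{proposition}
\label{prop:entropy}
Let $2\leq k<q$, and let $\mu$ be a law on pairs $(X,Y)$ of injective words in $[q]^k$. Let $\rho$ be the law on $[q]^2$ of $(X_i,Y_i)$ at a uniformly random position $i$. If both marginals of $\rho$ are uniform, then
\begin{equation}
D(\mu)\geq(k-\Gamma)D(\rho)
\label{eq:main}
\end{equation}
holds with
\begin{align}
\Gamma&=\frac{\Delta}{\ln q-3/(2q)}&&\text{for }q\geq q_0,\label{eq:Ga}\\
\Gamma&=\frac{q(q-2)}{(q-1)^2\ln(q-1)}\sum_{j<k}\frac{j}{q-j}&&\text{for }q\geq3.\label{eq:Gb}
\end{align}
\end{proposition}

The example of a uniform $X$ with $Y=X$ shows that $\Gamma$ cannot be smaller than $\Delta/\ln q$.

We reveal the pairs $(X_i,Y_i)$ one at a time, as in Radhakrishnan's proof of Bregman's theorem \cite{rad}. The difficulty for $k<q$ is that the sets of symbols used by $X$ and by $Y$ have an unknown correlation. We remove it by combining a local identity with a dual certificate, an idea familiar from the occupancy method \cite{djpr}.

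Averaging $\mu$ over the orderings of the positions keeps $\rho$ and does not increase $D(\mu)$. We may thus assume that the pairs $Z_i=(X_i,Y_i)$ are exchangeable. By the chain rule,
\begin{equation}
D(\mu)=kD(\rho)-2\Delta+\sum_{j=1}^{k-1}I(Z_{j+1};Z_1,\ldots,Z_j).
\label{eq:chain}
\end{equation}
Fix $j$ and a symbol $a$. Put $A=\{X_1,\ldots,X_j\}$ and $B=\{Y_1,\ldots,Y_j\}$, and let
\begin{itemize}
\item $p=p^a$ be the law of $Y_1$ given $X_1=a$,
\item $P$ be the law of $(Y_{j+1},B)$ given $X_{j+1}=a$,
\item $Q$ be the law of $B$ given $a\notin A$.
\end{itemize}
Write $K_j=K_j(a)=D(P\,\|\,p\otimes Q)$. The event $X_{j+1}=a$ forces $a\notin A$, which has probability $e^{-\Lambda_j}$. Splitting according to the value of $X_{j+1}$ and using data processing gives
\[
I(Z_{j+1};Z_1,\ldots,Z_j)\geq\Lambda_j+\frac1q\sum_aK_j(a).
\]
Also $D(\rho)=\frac1q\sum_aD(p^a)$. By (\ref{eq:chain}), it suffices to prove for each $a$ that
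\begin{equation}
\Delta-\sum_{j=1}^{k-1}K_j\leq\Gamma D(p).
\label{eq:row}
\end{equation}

\begin{lemma}
\label{lem:row}
Let $1\leq j<k$, $v=j/(q-1)$ and $\epsilon=1-\max_bp_b$. Then
\begin{equation}
K_j\geq-\sum_bp_b\ln\big(1-v(1-p_b)\big).
\label{eq:K1}
\end{equation}
If $4\epsilon\leq(1-v)^2$, then also
\begin{equation}
K_j\geq\epsilon(2-\sqrt\epsilon)\Lambda_j.
\label{eq:K2}
\end{equation}
\end{lemma}
\begin{IEEEproof}
By exchangeability,
\[
q\Pr(a\in A,\,b\in B)=jp_b+(j-1)P(b\in B).
\]
Moreover $q\Pr(a\notin A,\,b\in B)=(q-j)Q(b\in B)$, and these two quantities add up to $j$. With $\tau=(j-1)/(q-1)$ we obtain
\begin{equation}
\tau P(b\in B)+(1-\tau)Q(b\in B)=v(1-p_b).
\label{eq:identity}
\end{equation}

Let $b_0$ maximise $p_b$. For a number $\eta\geq0$ to be chosen, put
\begin{gather*}
w_b=\frac{p_b}{1-v(1-p_b)},\qquad y(B)=\sum_{b\notin B}w_b,\\
z(B)=1-y(B)+\eta\,\mathbf 1[b_0\in B].
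\end{gather*}
By (\ref{eq:identity}), $\tau\E_Pz+(1-\tau)\E_Qz=\eta v\epsilon$. Suppose that
\begin{equation}
ye^{\tau z}\leq1-(1-\tau)z\quad\text{for every }B.
\label{eq:dual}
\end{equation}
We use the variational bound $K_j\geq\E_Pf+1-\E_{p\otimes Q}e^f$. Take $f(b,B)=\ln(w_b/p_b)+\tau z(B)$ if $b\notin B$ and $p_b>0$, which holds $P$-almost surely, and $f=-\infty$ otherwise. Then $\E_{p\otimes Q}e^f=\E_Q[ye^{\tau z}]$, so
\begin{equation}
K_j\geq-\sum_bp_b\ln\big(1-v(1-p_b)\big)+\eta v\epsilon.
\label{eq:K3}
\end{equation}

Whenever $z=1-y$, convexity in $\tau$ gives
\[
ye^{\tau z}\leq(1-\tau)y+\tau ye^{1-y}\leq(1-\tau)y+\tau,
\]
which is (\ref{eq:dual}). Taking $\eta=0$ proves (\ref{eq:K1}).

For (\ref{eq:K2}), let $g(x)=-\ln(1-x)/x=\sum_{i\geq0}x^i/(i+1)$ and take $\eta=g(\tau)-1$. The series shows that $(1-\tau)\eta\leq\tau/2$. We need to check (\ref{eq:dual}) only when $b_0\in B$. In that case $y\leq\epsilon/(1-v)\leq(1-\tau)/4$ and $z\leq g(\tau)$, whence
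\[
ye^{\tau z}\leq\frac{y}{1-\tau}\leq(1-\tau)y+\frac\tau2\leq1-(1-\tau)z.
\]
Since $p_b\leq\epsilon$ for $b\neq b_0$, inequality (\ref{eq:K3}) now yields
\[
K_j\geq\epsilon(1-\epsilon)\,vg(\tau)-\epsilon\ln(1-v+v\epsilon).
\]
Put $u=j/q\geq\tau$. The function $(1-x)g(x)$ decreases and $(1-u)/(1-\tau)=u/v$, so $vg(\tau)\geq ug(u)=\Lambda_j$. Finally,
\begin{align*}
-\ln(1-v+v\epsilon)&\geq\Big(1-\frac{\epsilon}{1-v}\Big)\ln\frac1{1-v}\\
&\geq(1-\sqrt\epsilon/2)\Lambda_j.
\end{align*}
As $\epsilon\leq\sqrt\epsilon/2$, this proves (\ref{eq:K2}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:entropy}]
Put
\[
t_b=\frac{qp_b-1}{q-1},\qquad L(t)=\sum_{j<k}\ln\Big(1+\frac{jt}{q-j}\Big).
\]
The function $L$ is concave and increasing, with $L(0)=0$ and $L(1)=\Delta$. Summing (\ref{eq:K1}) gives
\begin{equation}
\Delta-\sum_jK_j\leq\sum_bp_bL(t_b).
\label{eq:L}
\end{equation}
The right side is at most $L'(0)\frac{q}{q-1}(\|p\|_2^2-1/q)$. The solution of the mean-field Potts model \cite{ew} states that, for $q\geq3$,
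\[
\|p\|_2^2-\frac1q\leq\frac{q-2}{(q-1)\ln(q-1)}D(p).
\]
This proves (\ref{eq:row}) with the constant (\ref{eq:Gb}).

For (\ref{eq:Ga}) we fix a small absolute constant $\epsilon_0\leq1/64$ and distinguish two cases. All requirements that $q$ be large will depend on $\epsilon_0$ only.

\emph{Case 1: $\epsilon\leq\epsilon_0$.} If $\epsilon=0$, then $D(p)=\ln q$ and (\ref{eq:row}) is clear. Otherwise put $s=4\sqrt\epsilon\leq1/2$. An index $j\leq q-2$ that fails the condition for (\ref{eq:K2}) has $q-j\leq2(q-1-j)<sq$. Such indices contribute at most $sq\ln(e/s)$ to $\Delta$. They exist only if $k>q/2$, and then $\Delta\geq q/16$. Since all $K_j\geq0$,
\[
\sum_jK_j\geq\epsilon(2-\sqrt\epsilon)\Big(1-16s\ln\frac es\Big)\Delta\geq\epsilon(2-\zeta)\Delta
\]
with $\zeta=\epsilon^{1/3}\leq1/4$, provided $\epsilon_0$ is small enough.

We also have $D(p)\geq\ln q-\epsilon\ln(eq/\epsilon)$. Thus (\ref{eq:row}) follows once
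\[
\epsilon\ln\frac{eq^{\zeta-1}}{\epsilon}\leq\frac{3}{2q}(1-2\epsilon).
\]
If $\epsilon>q^{-1/2}$, the left side is negative for large $q$. If $\epsilon\leq q^{-1/2}$, it is at most $q^{\zeta-1}\leq q^{-1}\exp(q^{-1/6}\ln q)$, which is less than the right side for large $q$.

\emph{Case 2: $\epsilon>\epsilon_0$.} Since $\sum_bt_b=0$, concavity gives $\sum_bL(t_b)\leq0$. Writing $p_b=(1+(q-1)t_b)/q$, we see that the right side of (\ref{eq:L}) is at most $\sum_bt_bL(t_b)$. Now $D(p)=\sum_bD_b$ with $D_b=p_b\ln(qp_b)-p_b+1/q$. It suffices to show that
\begin{equation}
t_bL(t_b)\leq\Delta D_b/\ln q\quad\text{for every }b.
\label{eq:entry}
\end{equation}

Let $\gamma=\epsilon_0/8$, and suppose first that $p_b\geq q^{-\gamma}$. Then $0\leq t_b\leq p_b\leq1-\epsilon_0$. By (\ref{eq:Delta}), $L'(1)=k(k-1)/(2q)\geq\Delta/4$, so $L(t_b)\leq(1-2\gamma)\Delta$. For large $q$ we have $D_b\geq(1-2\gamma)p_b\ln q$, and (\ref{eq:entry}) follows.

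Suppose next that $p_b<q^{-\gamma}$. We have $L'(0)\leq2\Delta$ if $k\leq q/2$, and $L'(0)\leq q\ln q\leq16\Delta\ln q$ otherwise. Since $jt_b/(q-j)\geq-1/2$ for $j\leq q-2$, we get $t_bL(t_b)\leq32\Delta t_b^2\ln q$. Taylor's theorem gives $D_b\geq\frac12q^\gamma(p_b-1/q)^2\geq\frac18q^\gamma t_b^2$. For large $q$ this implies (\ref{eq:entry}).
\end{IEEEproof}

\subsection{Counting Codewords}

We now finish the proof of Theorem~\ref{thm:rate}. Under (a) or (b), Proposition~\ref{prop:entropy} holds with $\Gamma<k/d$. Moreover,
\begin{equation}
\lambda:=(d-1)(k-1)<(q-1)^2.
\label{eq:ks}
\end{equation}
Indeed, (a) and (\ref{eq:Delta}) give $\lambda<2q\ln q$, where we may assume $q_0\geq8$, and (b) gives $\lambda<2(q-1)\ln(q-1)$.

Let $Z$ count the codewords whose symbol frequencies are all within $n^{-1/3}$ of $1/q$. We compute $\E Z^t$ for $t=1,2$. Regard a $t$-tuple of injective words as a word of length $k$ over $\Omega=[q]^t$. Label the constraints with $m$ independent uniform words of this kind. Let $\mu$ be their empirical law, let $S\in\mathbb Z^\Omega$ count their letters, and put $\rho=S/N$. Counting the assignments and interleavers that produce each labelling gives
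\[
\E Z^t=e^{tn\Phi}\,\E T,\qquad T=q^{t(N-n)}\binom{n}{S/d}\binom NS^{-1}.
\]
Here $T$ is set to zero unless $S\equiv0\pmod d$ and the $t$ marginals of $\rho$ satisfy the frequency condition. When $T\neq0$, Stirling's formula shows that $Te^{-(N-n)D(\rho)}$ is uniformly bounded, and that it tends to $d^{(q^t-1)/2}$ if $\rho$ tends to the uniform law.

The transition operator from one letter of a uniform word to another has the following eigenvalues $\kappa_i$ on functions of mean zero: $-1/(q-1)$ with multiplicity $t(q-1)$ and, if $t=2$, $1/(q-1)^2$ with multiplicity $(q-1)^2$. The sum of a normalised eigenfunction over a word has variance $k(1+(k-1)\kappa_i)$. By the central limit theorem,
\[
2ND(\rho)\to\sum_i\big(1+(k-1)\kappa_i\big)\xi_i^2
\]
in distribution, where the $\xi_i$ are independent standard Gaussians.

Since $k<q$, any symbol can be exchanged for any other in a suitable injective word. Differences of letter counts of words therefore generate the group of zero-sum vectors in $\mathbb Z_d^\Omega$, which has order $d^{q^t-1}$ and contains $S\bmod d$. The last $\lfloor m^{1/3}\rfloor$ words make $S\bmod d$ asymptotically uniform on this group, and they change $S$ by only $o(\sqrt m)$. The residue is thus asymptotically independent of the $\xi_i$.

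To pass to expectations, we claim that for some $\gamma<1$,
\begin{equation}
(1-1/d)\,kD(\rho)\leq\gamma D(\mu)
\label{eq:ui}
\end{equation}
whenever the marginals of $\rho$ are close enough to uniform. As $\mu$ tends to the uniform law, a second order expansion bounds the upper limit of $kD(\rho)/D(\mu)$ by $1+(k-1)\max_i\kappa_i$. This is less than $d/(d-1)$ by (\ref{eq:ks}). Outside a neighbourhood of the uniform law the ratio is continuous. When the marginals are exactly uniform, it is zero for $t=1$ and at most $k/(k-\Gamma)<d/(d-1)$ for $t=2$. Compactness proves the claim.

It follows that $T=O(e^{\gamma mD(\mu)})$. If there are $M$ possible words, a given empirical law has probability at most $e^{-mD(\mu)}$, and $O(m^{-(M-1)/2}e^{-mD(\mu)})$ near the uniform law. Summing with Pinsker's inequality shows that $\E e^{\gamma'mD(\mu)}$ is bounded for every $\gamma'<1$. So $T$ has a bounded moment of some order greater than one. We may therefore evaluate the Gaussian integrals, which gives $\E T\to\prod_i(1-\lambda\kappa_i)^{-1/2}$. Hence $\E Z=e^{n\Phi+O(1)}$ and
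\begin{equation}
\frac{\E Z^2}{(\E Z)^2}\to\Big(1-\frac{\lambda}{(q-1)^2}\Big)^{-(q-1)^2/2}.
\label{eq:ratio}
\end{equation}

We now use the small subgraph conditioning method of Robinson and Wormald \cite{rw}, in the form of \cite[Thm.~1]{janson}. The numbers $C_j$ of cycles of length $2j$ converge jointly to independent Poisson variables with means $\lambda_j=\lambda^j/(2j)$. Suppose that, when graphs are weighted by $Z$, the joint factorial moments of the $C_j$ converge to those of independent Poisson variables with means $\lambda_j(1+\alpha_j)$. Suppose also that $\E Z^2/(\E Z)^2\to\exp\sum_j\lambda_j\alpha_j^2<\infty$. Then $Z/\E Z$ converges in distribution jointly with the $C_j$. Its limit is almost surely positive on the event that $C_j=0$ for all $j$ with $\alpha_j=-1$.

In the weighted model, the labelling of the constraints has density $T/\E T$ with $t=1$. By H\"older's inequality, $\mu$ differs from the uniform law by a fixed amount only with exponentially small probability. Given the labels and the codeword, the interleaver is uniform among those that preserve symbols.

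Consider a rooted oriented cycle whose variables carry a given cyclic sequence of $j$ symbols, with neighbours distinct. Asymptotically, each variable with its two sockets can be chosen in $N(d-1)/q$ ways. Each constraint with its two sockets can be chosen in $N(k-1)/(q(q-1))$ ways. Each of the $2j$ edges is present with probability $q/N$. There are $(q-1)^j+(-1)^j(q-1)$ such sequences, so the mean of $C_j$ tends to $\lambda_j(1+\alpha_j)$ with
\[
\alpha_j=(-1)^j(q-1)^{1-j}.
\]
The same count factorises over disjoint cycles. Overlapping cycles have more edges than nodes and contribute $O(1/n)$. This gives the factorial moments.

Finally, $\exp\sum_j\lambda_j\alpha_j^2$ equals the limit in (\ref{eq:ratio}), and $\alpha_j=-1$ only for $j=1$. Our ensemble is conditioned on $C_1=0$. Therefore $|\mathcal C|\geq Z\geq e^{n\Phi}/n$ w.h.p., which proves Theorem~\ref{thm:rate}.

\begin{corollary}
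\label{cor:index}
For $d,k\geq2$, let $\chi_0$ be the least $q\geq k$ such that
\[
\Big(\frac{q!}{(q-k)!}\Big)^{d}\geq q^{k(d-1)}.
\]
For all but finitely many pairs $(d,k)$, the chromatic index of a uniformly random simple $k$-regular $d$-uniform hypergraph is w.h.p.\ $\chi_0$ or $\chi_0+1$.
\end{corollary}
\begin{IEEEproof}
This hypergraph is our ensemble conditioned on simplicity, an event of probability bounded away from zero \cite{cfmr}. Its proper edge colourings are the codewords, and the displayed condition is $\Phi\geq0$. The chromatic index is at least $k$, so the first assertion of Theorem~\ref{thm:rate} gives the lower bound.

By convexity, replacing $q$ with $q+1$ multiplies $\Delta$ by at most $q/(q+1)$. At $q=\chi_0+1$ we therefore have $\Phi\geq(\ln q)/q$, and (a) applies if $\chi_0\geq q_0$. Only finitely many pairs have $\chi_0<q_0$, because $k\leq\chi_0$ and $d\leq2\chi_0\ln\chi_0$.
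\end{IEEEproof}

\section{Thresholds on the Erasure Channel}
\label{sec:erasure}

\begin{theorem}
\label{thm:converse}
Suppose that $d_c<q$ and (a) or (b) holds, or that $d_c=q$, $d_v\geq3$ and $R>0$. Then
\[
\theta_{ml}\leq e^{-R/(1-R)}<1-R.
\]
For $\delta>e^{-R/(1-R)}$, the probability of correct decoding tends to zero for every decoder.
\end{theorem}

\begin{theorem}
\label{thm:limits}
Let $d_c=q\to\infty$, with $d_v$ chosen so that $R\to r\in(0,1)$. Then
\[
\theta_{ml}\to e^{-r/(1-r)},\qquad\theta_{de},\ \theta_{bp}\to e^{-1/(1-r)}.
\]
\end{theorem}

For $k=q$ we have $R=1-d(1-c_q)$ and $1-c_q\sim1/\ln q$. The hypothesis of Theorem~\ref{thm:limits} thus means that $d\sim(1-r)\ln q$.

\subsection{Maximum Likelihood Decoding}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
Let $F(y)$ be the mean of $\Delta_i$ for $i\sim\Bin(k,y)$. Apply Lemma~\ref{lem:first} to the unerased variables. By Markov's inequality and the law of large numbers, they have w.h.p.\ at most
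\[
\exp\Big(n\Big[(1-\delta)\ln q-\frac dkF(1-\delta)+o(1)\Big]\Big)
\]
valid assignments. Given the graph and the erasure pattern, the probability of correct decoding is at most this number divided by $|\mathcal C|=e^{n\Phi+o(n)}$. Since $d\Delta/k=(1-R)\ln q$, it tends to zero if
\begin{equation}
(1-R)\big(1-F(1-\delta)/\Delta\big)<\delta.
\label{eq:fail}
\end{equation}

We claim that $\Psi(y)=F(y)/\Delta-y-(1-y)\ln(1-y)$ is non-negative on $[0,1]$. We have $F''(y)=k(k-1)\E f(J)$, where $J\sim\Bin(k-2,y)$ and $f(j)=\ln\frac{q-j}{q-j-1}$. The derivative of $(1-y)\E f(J)$ is
\[
\E\big[(k-2-J)(f(J+1)-f(J))-f(J)\big],
\]
with the product read as zero for $J=k-2$. This is non-positive, because $k\leq q$, $f$ increases, and $(q-1-j)f(j)$ decreases. So $(1-y)\Psi''(y)$ is non-increasing, and $\Psi$ is first convex and then concave. As $\Psi(0)=\Psi'(0)=\Psi(1)=0$, the claim follows.

The left side of (\ref{eq:fail}) is therefore at most $(1-R)\delta\ln(e/\delta)$, and (\ref{eq:fail}) holds for $\delta>e^{-R/(1-R)}$. The strict inequality in the theorem is $e^x>1+x$ at $x=R/(1-R)$.
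\end{IEEEproof}

We turn to the matching lower bound in Theorem~\ref{thm:limits}. Let $k=q$ be large and fix $0<\delta<e^{-r/(1-r)}$.

If two codewords differ on a set of $s$ variables, no constraint contains exactly one of these variables. The set therefore meets at most $ds/2$ constraints. With $\omega=s/n\leq1/q$ and $i=\lfloor ds/2\rfloor$, the expected number of sets meeting so few constraints is at most
\[
\binom ns\binom mi\Big(\frac im\Big)^{ds}\leq\Big[\frac e\omega\Big(\frac{eq\omega}{2}\Big)^{d/2}\Big]^s.
\]
Since $d\sim(1-r)\ln q$, there is a constant $f_0=f_0(r)>0$ such that the bracket is at most $1/2$ for $\omega\leq f_0/q$. The bracket also tends to zero with $\omega$. Summing over $s$ shows that the minimum distance is w.h.p.\ greater than $f_0n/q$.

For more distant competitors we work in the planted model, with transmitted word $x$. Let $x'$ be a codeword that agrees with $x$ outside the erasures. At each constraint, record the set $E$ of true values of the erased variables and the permutation $\sigma$ that takes the values of $x$ to those of $x'$. This permutation fixes every symbol outside $E$. Regard $(E,\sigma)$ as a random pair with its empirical law, and put
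\[
e_a=\mathbf 1[a\in E],\qquad \Sigma=\sum_aH(\sigma(a)\mid e_a).
\]

Given this empirical law, the constraints can be labelled in at most $e^{mH(E,\sigma)}$ ways. Given the erasures, $x'$ can be chosen in at most $e^{m\Sigma/d}$ ways. The $q$ random bijections respect the labels with probability $n^{O(1)}\exp(-m\sum_aH(e_a,\sigma(a)))$. Since $H(E)\leq\sum_aH(e_a)$, the expected number of competitors with this law is at most
\begin{equation}
n^{O(1)}\exp\Big(\frac md\big[dH(\sigma\mid E)-(d-1)\Sigma\big]\Big).
\label{eq:comp}
\end{equation}

There are polynomially many empirical laws. The empirical law of $E$ converges in probability to that of independent Bernoulli$(\delta)$ indicators. By continuity and compactness, it suffices to show that the bracket in (\ref{eq:comp}) is negative when $E$ has exactly this law and the mean number $\bar f$ of symbols moved by $\sigma$ is at least $f_0$.

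The event $\sigma(a)=b\neq a$ forces $b\in E$, which has probability $\delta$ given $e_a$. Hence
\[
I(\sigma(a);E\mid e_a)\geq\Pr(\sigma(a)\neq a)\ln(1/\delta).
\]
Applying (\ref{eq:bc}) conditionally on $E$, we obtain $\Sigma\geq H(\sigma\mid E)/c_q+\bar f\ln(1/\delta)$. The bracket is thus at most
\[
(R/c_q)H(\sigma)-(d-1)\bar f\ln(1/\delta).
\]
At most $q^f$ permutations move exactly $f$ symbols, and a non-negative integer variable of mean $\bar f$ has entropy at most $\bar f\ln(e+e/\bar f)$. So $H(\sigma)\leq\bar f(\ln q+\ln(e+e/f_0))$, and the bracket is at most
\[
\bar f\ln q\,\big[r-(1-r)\ln(1/\delta)+o(1)\big]
\]
as $q\to\infty$. This is negative for large $q$, so w.h.p.\ there is no competitor. Together with Theorem~\ref{thm:converse}, this proves the first limit in Theorem~\ref{thm:limits}.

\subsection{Density Evolution}

We keep $k=q$. For a fixed number of iterations, the decoding neighbourhood of a variable is w.h.p.\ a tree. Any two valid labellings of this tree differ by a tree automorphism and a renaming of symbols. As observed in \cite{as}, performance therefore does not depend on the codeword. We may compute it for a uniformly random valid labelling of the tree.

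Consider a constraint node of the subset decoder whose output edge has true value 1. Draw an arc $a\to b$ if $b$ belongs to the input message from the variable with true value $a$. Following the cycle of a permutation through 1 shows that the output consists of the symbols from which 1 can be reached. This is the observation behind R\'egin's filtering algorithm \cite{regin}. It turns the constraint node equations into final size equations for an epidemic, as in \cite{ball}.

\begin{proposition}
\label{prop:de}
Let $d_c=q$, and let the input cardinalities have law $P_{ci}$. For $i<q$ put
\[
g_i=\sum_sP_{ci}(s)\binom{q-1-i}{s-1}\binom{q-1}{s-1}^{-1},
\]
put $g_q=1$, and define $\pi_1,\ldots,\pi_q$ successively by
\[
\sum_{i=1}^t\binom{t-1}{i-1}\pi_i\,g_i^{t-i}=1,\qquad t=1,\ldots,q.
\]
The output cardinality has law $P_{co}(i)=\binom{q-1}{i-1}\pi_ig_i^{q-i}$.
\end{proposition}
\begin{IEEEproof}
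The inputs are independent. Given its size, each is uniform among the sets containing its true value. So $g_i$ is the probability that an input avoids $i$ given wrong symbols. Let $\pi_i$ be the probability that every element of a given $i$-set containing 1 reaches 1 within that set. In the digraph induced on a $t$-set containing it, this $i$-set is exactly the set that reaches 1 with probability $\pi_ig_i^{t-i}$. Both formulas follow.
\end{IEEEproof}

This takes $O(q^2)$ arithmetic operations. For example, $q=4$ and inputs of size 2 give $P_{co}=(8/27,1/9,0,16/27)$, in agreement with the enumeration in \cite{as}.

Now let $\delta<e^{-1/(1-r)}$, so that $q\delta^d\to0$. Let $y$ be the probability that a given wrong symbol belongs to a constraint output. Then $y\leq\delta$, since the variable carrying that symbol must be erased. A wrong symbol belongs to a variable output with probability $x=\delta y^{d-1}\leq\delta^d$. For large $q$, a union bound over paths shows that the next value of $y$ is at most
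\[
\sum_{i\geq1}q^{i-1}x^i\leq2x\leq2\delta^{d-1}y\leq y/2.
\]
Thus $\liminf\theta_{de}\geq e^{-1/(1-r)}$.

\subsection{Belief Propagation with Soft Messages}

It remains to show that the weights in the BP messages do not improve this limit. The reason is that long lists at a constraint reveal almost nothing about the remaining variable.

\begin{lemma}
\label{lem:list}
Let $(X_1,\ldots,X_t)$ be a uniform ordering of a set $T\subseteq[q]$. Given $X$, let $Y_1,\ldots,Y_t$ be independent, with $Y_i$ a uniform $s$-subset of $[q]$ containing $X_i$. If $\kappa=ts/q\geq4$, the posterior of $X_1$ given $W=(Y_2,\ldots,Y_t)$ has expected total variation distance $O(\kappa^{-1/4}\sqrt{\ln q})$ from the uniform law on $T$.
\end{lemma}
\begin{IEEEproof}
Put $p=s/q$ and $h_j=H(X_j\mid Y,X_1,\ldots,X_{j-1})$. Given $X$, each list has density at most $1/p$ with respect to a uniform $s$-set. Hence $I(X;Y)\leq t\ln(1/p)$, that is,
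\[
\sum_{j=1}^t\big[h_j-\ln((t-j+1)p)\big]\geq0.
\]
Counting the unused symbols of $T$ in $Y_j$ gives $h_j\leq\ln(1+(t-j)p)$. So the $j$-th term is at most $1/((t-j+1)p)$. By exchangeability $h_j\leq h_1$, so each of the first $\lceil t/\sqrt\kappa\rceil$ terms is at most $h_1-\ln\kappa+2/\sqrt\kappa$. It follows that $\ln\kappa-h_1\leq(3+\ln q)/\sqrt\kappa$. Since $H(X_1\mid Y_1)\leq\ln(1+\kappa)$,
\[
I(X_1;W\mid Y_1)=O(\kappa^{-1/2}\ln q).
\]

Draw $X'$ uniformly from $Y_1\cap T$. By Pinsker's inequality, the laws of $(X_1,W)$ and $(X',W)$ are within $O(\kappa^{-1/4}\sqrt{\ln q})$ of each other. Given $(X_1,W)$, we have $X'=X_1$ with probability $\E|Y_1\cap T|^{-1}$, and otherwise $X'$ is uniform on the rest of $T$. This probability is at most $1/\kappa$, because $Y_1$ has density $|Y_1\cap T|/\kappa$ with respect to a uniform $s$-set. So $X'$ is, up to total variation $1/\kappa$, uniform on $T$ and independent of $W$.
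\end{IEEEproof}

A \emph{list channel} draws a size independently of its input and outputs a uniform set of that size containing the input. Stochastically increasing the size degrades the channel. Let $\mathcal L(\alpha,s)$ be the list channel with size $s$ with probability $\alpha$, and size 1 otherwise.

Fix $e^{-1/(1-r)}<\beta<\beta'<\delta'<\delta$, and choose $\eta>0$ with $(q-1)\beta^d\geq q^{2\eta}$ for large $q$. Put $s_1=1+\lceil\beta q\rceil$ and $s_2=\lceil q^\eta\rceil$. We claim that for large $q$, at every depth, the channel from a variable to the observations below one of its child constraints is a degraded version of $\mathcal L(1-d^{-2},s_1)$. At depth zero there are no observations. In the induction step we may replace each input channel by the better list channel.

\emph{Variable node.} The intersection of the $d-1$ or $d$ incoming lists with the channel message is a sufficient statistic, and it forms a list channel. With probability $\delta-o(1)$, the variable is erased and all lists have size $s_1$. The number of surviving wrong symbols is then a sum of negatively correlated indicators with mean at least $q^{2\eta}$. By Chebyshev's inequality, the output is a degraded version of $\mathcal L(\delta',s_2)$.

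\emph{Constraint node.} Let $T$ be the set of symbols not revealed by a singleton input. We have $t=|T|\geq\beta'q$ except with probability $e^{-\Omega(q)}$. Condition on the singleton inputs and apply Lemma~\ref{lem:list}, with $X_1$ the parent variable. With $\xi=q^{-\eta/15}$, the posterior $\nu$ of $X_1$ is within $\xi^2$ of the uniform law on $T$ with probability at least $1-\xi$. In that case
\[
A=\{a\in T:\nu(a)\geq(1-\xi)/t\}
\]
has at least $(1-\xi)t\geq s_1$ elements.

If $X_1\in A$, let a genie announce $A$ with probability $(1-\xi)/(t\nu(X_1))$. In all other cases the genie announces $\{X_1\}$. Given the observations and the announced set, $X_1$ is uniform on that set. The set is therefore a sufficient statistic, and by symmetry it forms a list channel. Given the observations, $A$ is announced with probability at least $(1-\xi)|A|/t$. So the announced set has size at least $s_1$ with probability at least $1-4\xi\geq1-d^{-2}$. This completes the induction.

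At the root, every decision rule now errs with probability at least $\delta'(1-1/s_2)$, whatever the depth. Hence $\limsup\theta_{bp}\leq e^{-1/(1-r)}$. Since $\theta_{de}\leq\theta_{bp}$, Theorem~\ref{thm:limits} is proved.

\subsection{Results and Discussion}

As an example of Theorem~\ref{thm:rate}, the parameters $q=16$, $d_v=3$, $d_c=12$ satisfy (b). The rate is $0.479$, where the formula of \cite{as} gives $0.574$.

Table~\ref{tbl} lists the limits from Theorem~\ref{thm:limits}. It separates two losses. The gap between ML decoding and the Shannon limit belongs to the code, and by Theorem~\ref{thm:converse} it cannot be reduced over large alphabets by choosing $d_c<q$. The further factor $e$ belongs to iterative decoding, and in the limit it is the same for subsets and for soft messages.

\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|c|}
\hline
$r$ & $\lim\theta_{bp}$ & $\lim\theta_{ml}$ & $1-r$\\ \hline\hline
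0.10 & 0.3292 & 0.8948 & 0.90\\ \hline
0.25 & 0.2636 & 0.7165 & 0.75\\ \hline
0.50 & 0.1353 & 0.3679 & 0.50\\ \hline
0.75 & 0.0183 & 0.0498 & 0.25\\ \hline
\end{tabular}
\caption{Limiting thresholds for $d_c=q\to\infty$ at rate $r$}
\label{tbl}
\end{table}

\section{Conclusion}

Over large alphabets, the Bethe estimate is the rate of long regular SUDOKU codes for every constraint degree, as soon as it is at least $2/(q\ln q)$. These codes do not reach the capacity of the erasure channel. At rate $r$, the best threshold they approach as the alphabet grows is $e^{-r/(1-r)}$, and full permutation constraints attain it.

Several questions remain. The constant $q_0$ produced by our proof is very large and we have not computed it, so the finitely many pairs left out of Corollary~\ref{cor:index} are not listed. The rate inside the window is not determined here, and our thresholds are exact only in the limit of large $q$. It would also be of interest to know whether spatial coupling recovers the factor $e$, and whether these codes can be encoded efficiently.

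\end{document}
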